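# Entropy Numbers for Convex Combinations of Radial Kernels in Arbitrary Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear programming machines can use a radial kernel such as $\exp(-\|x-y\|^2)$ with any norm on $\mathbb R^d$, since they do not need Mercer's condition. We determine how large the resulting hypothesis class can be. For $d\ge3$ its dyadic entropy numbers in $L_\infty$ are at most of order
$$n^{-\frac12-\frac1d-\frac1{2(d-1)}},$$
uniformly over all norms. This order is attained by Euclidean balls with small caps removed. It is also the worst case order of the kernel's eigenvalues, and the exponent is optimal for a generic norm. In the plane the same holds up to logarithms. As a consequence, the kernel is a difference of two Mercer kernels on the unit ball for every norm if and only if $d\le3$.

## 1 Introduction

Smola, Williamson and Schölkopf [18] bounded the capacity of linear programming machines through the entropy numbers of convex hulls of kernel functions. Their inputs lie in an arbitrary $d$-dimensional Banach space $X=(\mathbb R^d,\|\cdot\|)$, and their standard example is the Gaussian kernel. Let $C$ be the unit ball of $X$ and consider, more generally,
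$$k(x,y)=\phi(\|x-y\|),\qquad \mathcal F=\Big\{\sum_i a_ik(x_i,\cdot)\ \Big|\ x_i\in C,\ \sum_i|a_i|\le1\Big\}\tag{1}$$
with a smooth profile such as $\phi(t)=e^{-t^2}$, $e^{-t}$, $1/(1+t)$ or $t$.

Two very different rates appear in [18]. Lipschitz continuity shows that $2^n$ balls of radius $O(n^{-1/d})$ cover $\mathcal F$, whatever the norm. For the Euclidean Gaussian, the eigenvalues give a radius that decays faster than any power of $n$. The authors call this the kernel advantage. We ask **how much of it survives when the norm is arbitrary**. The question is specific to machines that admit indefinite kernels, because $\exp(-\|x-y\|^2)$ is positive definite only for Euclidean norms [15].

We show that the worst case rate is exactly $n^{-\alpha}$, where
$$\alpha=\frac12+\frac1d+\frac1{2(d-1)}.\tag{2}$$

General results on convex hulls [1, 5] give the exponent $\frac12+\frac1d$ in $L_2$. The best earlier bound we know of follows from the theorem of Siegel and Xu [17] on smoothly parameterized dictionaries. It applies with smoothness $3/2$, because the gradient of $\phi(\|\cdot\|)$ is locally bounded and of bounded variation, and gives $\frac12+\frac3{2d}$ in $L_2$ of Lebesgue measure. The exponent (2) is larger in every dimension and holds in $L_\infty$, hence for every input distribution.

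The closest results in $L_\infty$ concern $n$-term approximation with particular dictionaries. Mhaskar and Mao [13] treat the Euclidean Laplace kernel. Matoušek [12] and Siegel [16] reach the exponent $\frac12+\frac3{2d}$ for zonoids and ReLU networks, and we follow them in using discrepancy theory. Their arguments rest on the VC dimension of half-spaces, whose role is played here by convexity.

After collecting some tools, we split the kernel into a part with a small Fourier integral and a small difference of convex functions. This yields the upper bound. We then construct norms which attain it, and close with a consequence for Mercer's condition.

## 2 Basic Tools

Throughout, $\phi\in C^\infty([0,\infty))$ is not constant on any interval $[0,\delta]$, and $d\ge3$ unless stated otherwise. Constants in $\lesssim$ and $\asymp$ depend only on $d$, $\phi$ and the order of any derivative involved. We write $|\cdot|$ for the Euclidean norm, $\hat g(\xi)=\int g(z)e^{-i\langle\xi,z\rangle}dz$ for the Fourier transform, and $\|g\|_{\mathcal B}=\int|\xi||\hat g(\xi)|\,d\xi$ for Barron's seminorm [2].

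The dyadic entropy number $e_n=\epsilon_{2^n}$ of a set is the infimum of the radii for which $2^n$ balls cover it. The metric of $L_\infty$ is the supremum over $C$.

For a probability measure $\mu$ on $C$, let $\lambda_n(k,\mu)$ be the eigenvalues of the integral operator of $k$ on $L_2(\mu)$, ordered by decreasing modulus. We omit $\mu$ when it is uniform. This operator maps the unit ball into the closure of $\mathcal F$, which therefore contains an $n$-dimensional Euclidean ball of radius $|\lambda_n(k,\mu)|$. Comparing volumes gives
$$|\lambda_n(k,\mu)|\le2e_n(\mathcal F,L_2(\mu))\le2e_n(\mathcal F,L_\infty).\tag{3}$$

The first tool is Theorem 4 of Lovett and Meka [11], with its tolerance sent to zero by compactness.

**Proposition 1 (Partial colouring)** *Let $v_j\in\mathbb R^N$ be finitely many vectors, and let $c_j\ge0$ satisfy $\sum_je^{-c_j^2/16}\le N/16$. For each $\sigma_0\in[-1,1]^N$ there is $\sigma\in[-1,1]^N$ with at least $N/2$ coordinates equal to $\pm1$ and with $|\langle\sigma-\sigma_0,v_j\rangle|\le c_j|v_j|$ for all $j$.*

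The second is a consequence of Borell's lemma [3].

**Proposition 2 (Moments of log-concave measures)** *If $p$ is a log-concave random vector, then $\mathbb E|\langle p-\mathbb Ep,h\rangle|^l\le c_l(\operatorname{Var}\langle p,h\rangle)^{l/2}$ for all $h$ and $l\ge2$, where $c_l$ depends only on $l$.*

The third is Hörmander's partition of unity [6, Lemma 18.4.4].

**Proposition 3 (Slowly varying metrics)** *Let $|\cdot|_z$, $z\in\mathbb R^d$, be Euclidean norms such that $|h|_z\le c_0$ implies $c_1^{-1}|\cdot|_z\le|\cdot|_{z+h}\le c_1|\cdot|_z$. Then there are $\rho\in(0,c_0)$, ellipsoids $U_i=\{z:|z-z_i|_{z_i}<\rho\}$ of bounded overlap, and $\theta_i\in C_c^\infty(U_i)$ with $\sum_i\theta_i=1$ and*
$$|D^l\theta_i[h_1,\dots,h_l]|\le c'_l\prod_j|h_j|_{z_i}.$$
*Here $\rho$, the overlap and $c'_l$ depend only on $d,c_0,c_1$ and $l$.*

## 3 Smoothing a Norm

The quantities in (3) do not depend on the choice of linear coordinates. In this section and the next we may therefore assume, by John's theorem, that $|z|\le\|z\|\le\sqrt d\,|z|$. Then $C\subset\Omega:=[-1,1]^d$. Fix an even $\chi\in C_c^\infty(\mathbb R^d)$ equal to $1$ on $Q:=[-3,3]^d$ and put $g=\chi\,\phi(\|\cdot\|)$. Thus $k(x,y)=g(x-y)$ on $\Omega\times\Omega$.

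**Proposition 4 (Splitting the kernel)** *For each $T\ge1$ one can write $g=g_T+E_T$, with $g_T$ smooth and both terms supported in $\operatorname{supp}\chi$, so that*
$$\|g_T\|_{\mathcal B}\lesssim T^{d/2-1},\qquad\sup|E_T|\lesssim T^{-1}.\tag{4}$$
*On $Q$, the function $E_T$ is a difference of two convex functions with Lipschitz constants $\lesssim1$.*

We smooth by means of the logarithmic Laplace transform of the dual ball. Its Hessian determinant was exploited by Klartag [8]. The variance and third derivative bounds below also underlie the entropic barrier of Bubeck and Eldan [4].

**Proof** Let $P$ be the unit ball of the dual norm $\|\cdot\|_*$ and set
$$F_t(z)=\ln\int_Pe^{t\langle p,z\rangle}dp,\qquad H_t(z)=\nabla^2F_t(z).$$
Let $p$ have density proportional to $e^{t\langle p,z\rangle}$ on $P$. The derivatives of $F_t$ are the joint cumulants of $tp$. Hence $\|\nabla F_t\|_*\le t$, and Hölder's inequality with Proposition 2 gives
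$$|D^lF_t(z)[h_1,\dots,h_l]|\lesssim\prod_j\langle H_t(z)h_j,h_j\rangle^{1/2}\qquad(l\ge2).\tag{5}$$

*Step 1: the approximation.* Define
$$v_t(z)=\mathbb E\langle p,z\rangle=t^{-1}DF_t(z)[z],\qquad V_t(z)=t^2\operatorname{Var}\langle p,z\rangle=D^2F_t(z)[z,z].$$
Then $\partial_tv_t=t^{-2}V_t$ and $v_0=0$, so $0\le v_t\le\|\cdot\|$.

The affine function $Y(p)=t(\|z\|-\langle p,z\rangle)$ is nonnegative on $P$ and vanishes at some $p_0\in P$. Therefore
$$\int_Pe^{-Y/2}=2^d\int_{(P+p_0)/2}e^{-Y}\le2^d\int_Pe^{-Y}.$$
This says that $\mathbb Ee^{Y/2}\le2^d$, and so
$$0\le\|z\|-v_t(z)\lesssim t^{-1},\qquad V_t(z)\lesssim1.\tag{6}$$
Put $g_T=\chi\,\phi(v_T)$. The bound on $E_T$ follows from (6).

*Step 2: convexity.* For a large constant $c$, both $c(s+s^2)$ and $\phi(s)+c(s+s^2)$ are convex and increasing on $[0,3d]$. Hence $\phi(\|\cdot\|)$ is a difference of convex functions of the required kind.

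Differentiating $v_t$ gives
$$D^lv_t[h_1,\dots,h_l]=t^{-1}\big(D^{l+1}F_t[z,h_1,\dots,h_l]+l\,D^lF_t[h_1,\dots,h_l]\big).\tag{7}$$
By (5), (6) and $H_t\preceq dt^2I$, it follows that $|\nabla v_T|\lesssim1$ and $\pm\nabla^2v_T\preceq cT^{-1}H_T$. So $\phi(v_T)$ becomes convex on $Q$ after adding a bounded multiple of the convex function $T^{-1}F_T+|z|^2$. Both have bounded gradients on $Q$. This proves the last assertion.

*Step 3: localization.* We have
$$g_T=g_1+\int_1^Tt^{-2}W_t\,dt,\qquad W_t=\chi\,V_t\,\phi'(v_t).$$
The derivatives of $g_1$ are bounded, so $\|g_1\|_{\mathcal B}\lesssim1$. It remains to show that $\|W_t\|_{\mathcal B}\lesssim t^{d/2}$ for $t\ge1$.

Let $G=I+H_t$ and $|h|_z^2=\langle G(z)h,h\rangle$. By (5) with $l=3$,
$$\big|\partial_s|u|_{z+sh}\big|\lesssim|u|_{z+sh}\,|h|_{z+sh}.$$
For $u=h$ this says that $1/|h|_{z+sh}$ has a bounded derivative. Thus $|h|_{z+sh}\le2|h|_z$ for $0\le s\le1$ when $|h|_z$ is below a small constant. Integrating for general $u$ now verifies the hypothesis of Proposition 3.

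The derivative $D^lV_t[h_1,\dots,h_l]$ is a sum of derivatives of $F_t$ of order at least two, evaluated on the $h_j$ and at most two copies of $z$. So (5)–(7) and the chain rule give
$$|D^lW_t(z)[h_1,\dots,h_l]|\lesssim\prod_j|h_j|_z\qquad(l\ge0).$$
Consequently $\theta_iW_t(z)=b_i(G(z_i)^{1/2}(z-z_i))$, where the $b_i$ are supported in a fixed ball and have uniformly bounded derivatives of each order. A change of variables gives $\|\theta_iW_t\|_{\mathcal B}\lesssim(\operatorname{tr}G(z_i))^{1/2}$. Since $\operatorname{vol}U_i\asymp(\det G(z_i))^{-1/2}$ and the overlap is bounded,
$$\|W_t\|_{\mathcal B}\lesssim\int_{|z|\le R_0}(\operatorname{tr}G\,\det G)^{1/2}dz,\tag{8}$$
where $R_0\lesssim1$ is chosen so that the ball contains every $U_i$ meeting $\operatorname{supp}\chi$.

*Step 4: the integral.* The matrix $G$ is the Jacobian of the injective map $\Psi(z)=z+\nabla F_t(z)$. Cover the domain in (8) by the ball $A_{1/t}=\{|z|\le1/t\}$ and the shells $A_R=\{R/2\le|z|\le R\}$, where $R=2^j/t\lesssim1$ and $j\ge1$. On these sets $|\Psi|\lesssim t$, so the divergence theorem gives
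$$\int_{A_R}\operatorname{tr}G\lesssim tR^{d-1}.$$

On a shell, (6) yields $t\ge\|\nabla F_t(z)\|_*\ge tv_t(z)/\|z\|\ge t-c/R$. Thus $\Psi(A_R)$ lies in a layer $\{w:|\|w\|_*-t|\le c'/R\}$. This also holds trivially for $R=1/t$. Taking volumes,
$$\int_{A_R}\det G\lesssim t^{d-1}/R.$$

By the Cauchy–Schwarz inequality, $A_R$ contributes $\lesssim t^{d/2}R^{d/2-1}$ to (8). Since $d\ge3$, these contributions sum to $\lesssim t^{d/2}$. ∎

## 4 Bounds for Arbitrary Norms

We first deal with the remainder $E_T$. An average of translates of a convex function is convex, and the graph of its subdifferential has a $d$-dimensional Lipschitz parameterization, due to Minty [14]. This supplies a partition adapted to any given set of centres.

**Proposition 5 (Translates of convex functions)** *Let $E=w_1-w_2$ on $Q$, where $w_1,w_2$ are convex and $1$-Lipschitz and $|E|\le\varepsilon\le1$. For any $x_1,\dots,x_N\in\Omega$ and any real $n>0$ there is a subspace $L\subset\mathbb R^N$ of dimension at most $n$ such that, in the Euclidean metric,*
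$$\operatorname{dist}\big((E(x_i-y))_{i\le N},\,L\big)\lesssim\sqrt{N\varepsilon}\;n^{-1/d}\qquad\text{for all }y\in\Omega.$$

**Proof** For $n<d+1$ take $L=\{0\}$. Otherwise choose subgradients $q_1,q_2$ of $w_1,w_2$ on $[-2,2]^d$, let $q=q_1+q_2$, and put
$$\Theta(y)=y-\frac1N\sum_iq(x_i-y),\qquad B_i(y,y')=\langle q(x_i-y')-q(x_i-y),\,y-y'\rangle\ge0.$$
Then
$$\langle\Theta(y)-\Theta(y'),y-y'\rangle=|y-y'|^2+\frac1N\sum_iB_i(y,y').$$
Split the bounded range of $\Theta$ into at most $n/(d+1)$ sets of diameter at most $h\lesssim n^{-1/d}$, and call their preimages cells. For $y,y'$ in one cell, the identity gives first $|y-y'|\le h$ and then
$$\sum_iB_i(y,y')\le Nh^2.\tag{9}$$

In a cell of affine dimension $r$, choose points $y_0,\dots,y_r$ spanning a simplex of at least half the supremal volume. By Cramer's rule, each $y$ in the cell is an affine combination $\sum_lb_ly_l$ with $|b_l|\le2$. Let $L$ be spanned by the vectors $(E(x_i-y_l))_i$ from all cells, and put
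$$\rho_i=E(x_i-y)-\sum_lb_lE(x_i-y_l).$$
Clearly $|\rho_i|\lesssim\varepsilon$. By convexity of $w_1$ and $w_2$,
$$\big|E(x_i-y_l)-E(x_i-y)-\langle(q_1-q_2)(x_i-y),\,y-y_l\rangle\big|\le B_i(y,y_l).$$
The linear terms cancel in the affine combination, so $|\rho_i|\le2\sum_lB_i(y,y_l)$. With (9) this gives $\sum_i\rho_i^2\lesssim\varepsilon Nh^2$. ∎

Next we decompose the kernel by scale. Partition $\Omega$ into $m_j=2^{jd}$ dyadic cubes, nested in $j$, and let $\pi_jx$ be the centre of the cube containing $x$. Put $\Delta_0=k(0,0)$ and
$$\Delta_j(x,y)=k(\pi_jx,\pi_jy)-k(\pi_{j-1}x,\pi_{j-1}y).$$
Then $k=\sum_j\Delta_j$ uniformly on $\Omega\times\Omega$. We regard $\Delta_j$ as an $m_j\times m_j$ matrix, and denote the absolutely convex hull of its rows by $\mathcal F_j$. Set
$$\kappa=\frac1{d(d-1)},\qquad\gamma=\frac34\kappa,\qquad\beta=\alpha-\gamma.$$
Note that $0<\beta<1$: for $d=3$ we have $\beta=23/24$, and for $d\ge4$ already $\alpha<1$.

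**Proposition 6 (Covering a single scale)** *Let $m=m_j$ and $0<K\le m$. Then $\mathcal F_j$ is covered in $\ell_\infty^m$ by at most $(3em/K)^K$ balls of radius $\lesssim K^{-\beta}m^{-\gamma}$.*

**Proof** The case $j=0$ is trivial, so let $j\ge1$.

*Step 1: a subspace close to all columns.* Select $N\le m$ rows. Proposition 4 splits $\Delta_j$ into two terms coming from $E_T$ and a term $A$ coming from $g_T$. With $\eta_j(x)=e^{i\langle\xi,\pi_jx\rangle}$,
$$A(x,y)=\int\Big[\frac{\eta_j(x)-\eta_{j-1}(x)}{|\xi|}\,\overline{\eta_j(y)}+\eta_{j-1}(x)\,\frac{\overline{\eta_j(y)-\eta_{j-1}(y)}}{|\xi|}\Big]\frac{|\xi|\,\hat g_T(\xi)}{(2\pi)^d}\,d\xi.$$
Both quotients have modulus $\lesssim m^{-1/d}$. Hence $A(x,y)=\langle a(x),b(y)\rangle$ in a real Hilbert space, with $\|b(y)\|\le1$ and $\|a(x)\|\lesssim\Gamma:=m^{-1/d}T^{d/2-1}$.

The map $b\mapsto(\langle a(x_i),b\rangle)_{i\le N}$ has Hilbert–Schmidt norm $\lesssim\sqrt N\,\Gamma$. So all columns of $A$, restricted to the selected rows, lie within $\lesssim\Gamma$ of the span of its first $\lfloor N/96\rfloor$ left singular vectors.

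Apply Proposition 5, with $n=N/96$, to a constant multiple of each of the other two terms. Altogether we obtain a subspace $L$ of dimension at most $N/32$ whose distance from each restricted column of $\Delta_j$ is
$$\lesssim m^{-1/d}T^{d/2-1}+N^{1/2-1/d}T^{-1/2}.$$
Choose $T\ge1$ by $T^{(d-1)/2}=N^{1/2}(m/N)^{1/d}$. Both terms then equal
$$N^{1-\alpha}(N/m)^\kappa.\tag{10}$$

*Step 2: signs.* Apply Proposition 1 with threshold $0$ for a basis of $L$, and with threshold $4\sqrt{\ln(32m/N)}$ for the projections of the $m$ restricted columns onto $L^\perp$. Each group contributes at most $N/32$ to the sum in its hypothesis. By (10), the inner product of $\sigma-\sigma_0$ with any column is at most a constant times
$$N^{1-\alpha}(N/m)^\kappa\sqrt{\ln(32m/N)}\lesssim N^{1-\beta}m^{-\gamma}$$
in absolute value.

Start from $\sigma_0=0$ and repeat on the coordinates not yet equal to $\pm1$. Their number at least halves each time, and $\beta<1$. Thus any $N$ rows admit signs $\sigma_i$ with
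$$\Big\|\sum_i\sigma_i\Delta_j(x_i,\cdot)\Big\|_\infty\lesssim N^{1-\beta}m^{-\gamma}.\tag{11}$$

*Step 3: rounding.* We round binary digits as in [10]. Let $a\in2^{-s}\mathbb Z^m$ be a coefficient vector with $\sum_i|a_i|\le1$. At most $2^s$ of its coordinates are odd multiples of $2^{-s}$. Take signs for these rows from (11) and add $2^{-s}\sigma_i$ to the corresponding coordinates. Reversing all signs reverses the change in $\sum_i|a_i|$, so we can arrange that this sum does not increase. The new vector lies in $2^{-s+1}\mathbb Z^m$, and the represented function has moved by $\lesssim2^{-s\beta}m^{-\gamma}$.

Let $K'$ be the largest integral power of two not exceeding $K$. Begin with arbitrarily large $s$ and continue until $a\in(1/K')\mathbb Z^m$. The total error is $\lesssim K^{-\beta}m^{-\gamma}$. If $K'<1$, the result is zero. Otherwise there are at most $\binom{2m+K'}{K'}\le(3em/K)^K$ possible results. ∎

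**Theorem 7 (Bounds for every norm)** *For every norm on $\mathbb R^d$ and every $n\ge1$,*
$$e_n(\mathcal F,L_\infty)\le c(d,\phi)\,n^{-\alpha}.$$

**Proof** By monotonicity it suffices, for $n=m_J$, to cover $\mathcal F$ by $e^{O(n)}$ balls of radius $O(n^{-\alpha})$. We cover each $\mathcal F_j$ and add the centres.

For $j=J+l$ with $l\ge0$, use Proposition 6 with $K=n/(l+1)^3$. The logarithms of the cardinalities sum to $\lesssim\sum_ln/(l+1)^2\lesssim n$. The radii sum to
$$\lesssim n^{-\alpha}\sum_l(l+1)^{3\beta}2^{-ld\gamma}\lesssim n^{-\alpha}.$$

For $j=J-l$ with $l\ge1$, take $K=m_j$. This gives $e^{O(m_j)}$ balls of radius $\lesssim m_j^{-\alpha}$ in a space of dimension $m_j$. Each of them is covered by $e^{O(lm_j)}$ balls of radius $2^{-l}n^{-\alpha}$. These radii sum to at most $n^{-\alpha}$, and $\sum_llm_{J-l}\lesssim n$. ∎

For $d=2$ the sum over shells and the integral over $t$ in Proposition 4 each cost a logarithm, so that $\|g_T\|_{\mathcal B}\lesssim\ln^2(eT)$. In Proposition 6 one has $T=m$, and there are $O(\ln(em))$ colouring rounds. Hence (11) holds with $\beta=1$, $\gamma=\frac12$ and an extra factor $\ln^4(em)$. The rest of the proof gives $e_n(\mathcal F,L_\infty)\lesssim n^{-3/2}\ln^4(en)$.

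## 5 The Worst Norms

The two propositions of this section hold for all $d\ge2$. Cutting caps of angular radius $r$ around unit vectors $\pm u$ off the Euclidean ball changes $\phi(|z|)$ by
$$f_u(z)=\phi\big(\max\{|z|,\ |\langle z,u\rangle|/\cos r\}\big)-\phi(|z|).$$
The new edge produces large Fourier coefficients near a cone, which occupies a fraction of order $1/R$ of the frequencies of size $R$. We will use about $R$ disjoint caps to reach a fixed fraction of them. This requires $r\asymp R^{-1/(d-1)}$, which explains the last term in (2).

Write $\langle\xi,u\rangle=|\xi|\sin\varphi$ with $|\varphi|\le\pi/2$, and put $\sigma(u,\xi)=|\xi|\sin(\varphi-r)/\cos r$.

**Proposition 8 (One cap)** *Let $\omega\in C_c^\infty(\mathbb R^d)$ be real and radial with $\omega(0)>0$. There are a bounded interval $I$ of positive length and a constant $K$ such that*
$$|\widehat{\omega f_u}(\xi)|\gtrsim r^{d/2}|\xi|^{-d/2-1}$$
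*whenever $r\le1/K$, $r|\xi|\ge K$ and $\sigma(u,\xi)\in I$. The constants may depend on $\omega$.*

**Proof** Let $u$ be the last coordinate vector, and write $\xi=(\xi',\xi_d)$, $\tau=\tan r$ and $\omega(z)=\omega_0(|z|)$. Then $\sigma=\xi_d-\tau|\xi'|$.

The function $f_u$ vanishes outside the double cone $z=t(\tau\zeta,1)$, where $t\in\mathbb R$, $\zeta\in\mathbb R^{d-1}$ and $|\zeta|<1$. Inside it, $f_u=\phi(|t|\sqrt{1+\tau^2})-\phi(|t|\sqrt{1+\tau^2|\zeta|^2})$. Therefore
$$\omega f_u=\tau^2|t|\,(1-|\zeta|^2)\,b(|t|,|\zeta|^2,\tau),$$
where $b$ is smooth, vanishes for large $|t|$, and satisfies $b(t,1,0)=\frac12\phi'(t)\omega_0(t)$. It follows that
$$\widehat{\omega f_u}(\xi)=2\tau^{d+1}\int_0^\infty t^d\cos(t\xi_d)\int_{|\zeta|<1}(1-|\zeta|^2)\,b\,e^{-it\tau\langle\xi',\zeta\rangle}\,d\zeta\,dt.$$

At frequencies of length $s$, the transform of $(1-|\zeta|^2)_+^l$ is a nonzero multiple of $s^{-\nu}J_\nu(s)$, with $\nu=l+(d-1)/2$ [19, Chapter IV]. Expand $b$ in powers of $1-|\zeta|^2$ to a high order and integrate the remainder by parts. By the asymptotics of the Bessel function $J_\nu$, the inner integral equals
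$$s^{-d/2-1}\Big(c_d\,b(t,1,\tau)\cos(s-\vartheta_d)+O\big((1+s)^{-1}\big)\Big),\qquad s=t\tau|\xi'|,$$
with $c_d\ne0$. Moreover,
$$2\cos(t\xi_d)\cos(s-\vartheta_d)=\cos(t\sigma+\vartheta_d)+\cos(2s+t\sigma-\vartheta_d).$$

Let $r\to0$ and $r|\xi|\to\infty$ with $\sigma$ bounded, so that $|\xi'|\asymp|\xi|$. The last cosine contributes $o(1)$ by the Riemann–Lebesgue lemma, and the error term does so by dominated convergence. Uniformly for bounded $\sigma$ we obtain
$$\frac{|\xi'|^{d/2+1}}{\tau^{d/2}}\,\widehat{\omega f_u}(\xi)=\frac{c_d}2\int_0^\infty t^{d/2-1}\phi'(t)\omega_0(t)\cos(t\sigma+\vartheta_d)\,dt+o(1).$$
Since $\phi'\omega_0\not\equiv0$, the integral is, as a function of $\sigma$, the Fourier transform of a nonzero integrable function on $\mathbb R$. It is therefore bounded away from zero on some interval. ∎

**Proposition 9 (Many caps)** *Let $\|\cdot\|_0\ge|\cdot|$ be a norm which equals $|\cdot|$ on a nonempty open cone. For each large $n$ there is a norm between $\|\cdot\|_0$ and $(1+o(1))\|\cdot\|_0$ whose kernel satisfies $|\lambda_n(k)|\gtrsim n^{-\alpha}$. The constants may depend on $\|\cdot\|_0$.*

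**Proof** Let the cone contain the spherical cap with centre $u_0$ and radius $3\theta<\pi/2$. Choose a nonzero smooth radial $\psi\ge0$ supported in $\{\|z\|_0\le1/2\}$, and apply Proposition 8 to $\omega=\psi*\psi$. For large $R$ put
$$r=KR^{-1/(d-1)},\qquad\varrho=r^{d/2}R^{-d/2-1}\asymp R^{-d\alpha},$$
$$\Xi=\{\xi\in\mathbb Z^d:\ R\le|\xi|\le2R,\ |\langle\xi,u_0\rangle|\le|\xi|\sin\theta\}.$$
Then $|\Xi|\asymp R^d$.

*Step 1: the norm.* Draw $S=\lfloor c_1R\rfloor$ independent uniform points $u_i$ from the cap of radius $2\theta$ about $u_0$, where $c_1$ is a small constant. Call $u_i$ isolated if no other point is within angle $2r$ of it. Keep each isolated point independently with probability $1/2$, and define
$$\|z\|'=\max\Big\{\|z\|_0,\ \max_{i\text{ kept}}|\langle z,u_i\rangle|/\cos r\Big\}.$$
This norm lies between $\|\cdot\|_0$ and $\|\cdot\|_0/\cos r$. The double cones of the kept points are disjoint, and $\|\cdot\|_0$ is Euclidean on them. Hence
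$$f:=\phi(\|\cdot\|')-\phi(\|\cdot\|_0)=\sum_{i\text{ kept}}f_{u_i}.$$
Consider the matrix
$$M_{\xi\eta}=\iint f(x-y)\psi(x)\psi(y)e^{-i\langle\xi,x\rangle+i\langle\eta,y\rangle}dx\,dy\qquad(\xi,\eta\in\Xi).$$
Its diagonal entries are $\widehat{\omega f}(\xi)$.

*Step 2: the diagonal.* Fix $\xi\in\Xi$ and call $u$ resonant if $\sigma(u,\xi)\in I$. The resonant points form a zone of width $\asymp1/R$ at distance $o(1)$ from the equator $\xi^\perp$. This equator passes within $\theta$ of $u_0$, so each $u_i$ is resonant with probability $p\asymp1/R$.

Given $u_i$, another point is resonant or within $2r$ of $u_i$ with probability $\lesssim1/R+r^{d-1}\lesssim1/R$. For small $c_1$, the event that $u_i$ is isolated and is the only resonant point thus has probability at least $p/2$. These $S$ events are disjoint, so one of them occurs with probability $\gtrsim1$.

In that case, keeping or discarding $u_i$ changes $M_{\xi\xi}$ by $\gtrsim\varrho$, by Proposition 8. Hence $\mathbb E|M_{\xi\xi}|\gtrsim\varrho$. Writing $s_j(M)$ for the singular values, we can fix an outcome with
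$$\sum_js_j(M)\ge\sum_{\xi\in\Xi}|M_{\xi\xi}|\gtrsim R^d\varrho.\tag{12}$$

*Step 3: the Hilbert–Schmidt norm.* For $y\in\operatorname{supp}\psi$ let $h_y(x)=\psi(x)f(x-y)$. On the double cone about $u$, the functions $|\langle z,u\rangle|/\cos r$ and $|z|$ differ by $O(r^2|z|)$, and their gradients differ by $O(r)$. So $|\nabla h_y|\lesssim r$ almost everywhere.

As in Step 2 of Proposition 4, $f$ is locally a difference of convex functions with bounded Lipschitz constants. Their Hessians are measures of locally bounded mass, so $\nabla h_y$ has total variation $\lesssim1$. Multiplying the resulting $L_\infty$ and $L_1$ bounds gives
$$\|\nabla h_y(\cdot+w)-\nabla h_y\|_{L_2}^2\lesssim r|w|.$$

Take for $w$ the coordinate vectors divided by $R$, and apply Parseval's identity on $[-\pi,\pi]^d$. Each $\xi\in\Xi$ has a coordinate with $|\xi_l|/R\in[d^{-1/2},2]$, so $\sum_{\xi\in\Xi}|\hat h_y(\xi)|^2\lesssim rR^{-3}$. Bessel's inequality in $y$ now yields
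$$\sum_js_j(M)^2\lesssim rR^{-3}\asymp R^d\varrho^2.\tag{13}$$

*Step 4: conclusion.* Choose $R$ by $2n=c_2R^d$. For a small enough constant $c_2$, the Cauchy–Schwarz inequality and (13) show that the first $2n$ singular values account for at most half of the lower bound in (12). Therefore $s_{2n}(M)\gtrsim\varrho\asymp n^{-\alpha}$.

The map $(a_\xi)\mapsto\psi\sum_\xi a_\xi e^{i\langle\xi,\cdot\rangle}$ has norm $\lesssim1$ from $\ell_2(\Xi)$ into $L_2$ of either unit ball. Up to bounded volume factors, $M$ is the difference of the two integral operators, each composed with this map and its adjoint. If $k_0$ and $k'$ are the two kernels, it follows that
$$s_{2n}(M)\lesssim|\lambda_n(k')|+|\lambda_n(k_0)|.$$
So one of the two norms has the required property. ∎

Equip the set of norms on $\mathbb R^d$ with the complete metric $\sup_{z\ne0}|\ln(\|z\|/\|z\|')|$. A property is called *generic* if it holds on a countable intersection of dense open sets.

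**Theorem 10 (The exact rate)** *Let $d\ge3$. With suprema taken over all norms on $\mathbb R^d$,*
$$\sup|\lambda_n(k)|\ \asymp\ \sup e_n(\mathcal F,L_2)\ \asymp\ \sup e_n(\mathcal F,L_\infty)\ \asymp\ n^{-\frac12-\frac1d-\frac1{2(d-1)}}.$$
*For any given positive sequence $\delta_n\to0$, a generic norm satisfies $|\lambda_n(k)|>\delta_nn^{-\alpha}$ for infinitely many $n$. For $d=2$ the same holds with a factor $\ln^4(en)$ in the upper bounds.*

**Proof** The first claim follows from Theorem 7, inequality (3) and Proposition 9 applied to the Euclidean norm. Small $n$ are covered by monotonicity.

For the second, let $\mathcal U_l$ be the set of norms with $|\lambda_n(k)|>\delta_nn^{-\alpha}$ for some $n\ge l$. It is open, because $1_C(x)k(x,y)1_C(y)/\operatorname{vol}C\in L_2(\mathbb R^{2d})$ depends continuously on the norm.

To see that it is dense, take any norm and $0<\varepsilon<1$, and rescale coordinates so that $\min_{|z|=1}\|z\|=1-\varepsilon$. Then $\|\cdot\|_0=\max\{\|\cdot\|,|\cdot|\}$ is within a factor $1/(1-\varepsilon)$ of the given norm and satisfies the hypothesis of Proposition 9. It therefore lies in the closure of $\mathcal U_l$. Now intersect over $l$. ∎

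## 6 A Remark on Mercer's Condition

The eigenvalue method of [18] handles an indefinite kernel by moving the signs of the eigenvalues into the weight vector. Its feature ellipsoid is bounded only if $\sum_n|\lambda_n|<\infty$. The exponent (2) equals $3/2$, $13/12$ and $11/12$ for $d=2,3,4$, so summability is guaranteed for all norms only up to dimension three. The same threshold governs the kernel itself.

**Proposition 11 (Differences of Mercer kernels)** *If $d\le3$, then for every norm $k$ is a difference of two continuous positive definite kernels on $C\times C$. If $d\ge4$, this fails for a generic norm.*

**Proof** Let $d=3$. By (4), the Cauchy–Schwarz inequality and Plancherel's theorem,
$$\int_{R\le|\xi|\le2R}|\hat g|\lesssim R^{-1}T^{1/2}+R^{3/2}T^{-1}.$$
For $T=R^{5/3}$ this is $O(R^{-1/6})$, which is summable over dyadic $R\ge1$. Hence the real even function $\hat g$ is integrable, and its positive and negative parts give the two kernels. Lower dimensions follow by extending the norm to $\mathbb R^3$ and restricting.

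For $d\ge4$ take $\delta_n=n^{\alpha-1}$ in Theorem 10. Generically $n|\lambda_n(k)|>1$ infinitely often, so the integral operator is not of trace class. By Mercer's theorem, a difference of continuous positive definite kernels on $C$ would give a trace class operator. ∎

A similar threshold is known for a necessary condition for positive definiteness. Under mild assumptions, a positive definite function of the norm forces $X$ to embed in $L_0$ [9], and such an embedding exists for every norm exactly when $d\le3$ [7].

## 7 Discussion

Theorem 7 shows that on any sample the $\ell_\infty^m$ covering numbers of the scaled class $\Lambda\mathcal F$ satisfy
$$\ln\mathcal N(\epsilon,\Lambda\mathcal F,\ell_\infty^m)\lesssim(\Lambda/\epsilon)^{1/\alpha},\qquad\frac1\alpha=\frac{2d(d-1)}{d^2+2d-2}.$$
The bound depends neither on the sample size nor on the norm, and can be inserted directly into the uniform convergence results used in [18]. Theorem 10 shows that no profile of the kind considered here does better in the worst case. The Gaussian has the same worst case rate as the distance kernel $\|x-y\|$, and its superpolynomial rate is destroyed by arbitrarily small perturbations of the Euclidean norm.

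We have not removed the logarithms in the plane, nor tracked the dependence of the constants on $d$. The extremal norm in Proposition 9 varies with $n$. For a fixed generic norm we obtain the rate only along a subsequence, and up to a factor that tends to zero arbitrarily slowly. Particular norms, such as those of $\ell_q^d$, may give faster rates.
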